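# Minimax Regret of Online Kernel Selection in Every Radial Kernel Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel selection in a continuous kernel space asks a learner to compete with the best hypothesis of the best kernel in an infinite family. Existing guarantees give sufficient conditions for particular families. We characterize the minimax hinge-loss regret for an *arbitrary* set of metrics on $\mathbb R^d$ inside a Gaussian, Laplace, Matérn or rational quadratic kernel. The regret is governed by one packing number $N$, the effective cardinality of the kernel space. For hypotheses of norm at most $B$ and $T$ rounds, it is
$$\Theta\Big(\min\Big\{T,\sqrt{T(B^2+\ln N)}\Big\}\Big).$$
The constants do not depend on the set of metrics. They are polynomial in $d$ for all $B\ge1$, and independent of $d$ once $B\ge d^4$. Some polynomial threshold is necessary for this independence. It follows that sublinear regret is possible if and only if the candidate kernels have a surrogate hypothesis space, and that every selection algorithm is matched, kernel by kernel, by a finite grid with a prior. We also prove that, for any stationary kernels, a surrogate of distortion $S$ gives regret $O(B\sqrt{T(1+\ln S)})$, whereas gradient descent in the surrogate guarantees $B\sqrt{TS}$.

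## Introduction

An online kernel learner has to choose its kernel while it is already being charged for its predictions. For $K$ candidate kernels, it can train one hypothesis per kernel and aggregate them as experts. This gives regret $O(\sqrt{T(B^2+\ln K)})$ against hypotheses of norm at most $B$ (Cesa-Bianchi and Lugosi 2006). Finite kernel sets have also been studied with randomized selection (Yang et al. 2012), unknown norms (Foster et al. 2017) and limited memory (Li and Liao 2024). However, bandwidths, lengthscales and Mahalanobis metrics vary continuously, so the number of candidates is usually infinite.

Adaptive kernel approaches move the kernel parameter by gradient steps (Chen et al. 2016; Nguyen et al. 2017). Zhang, Liao, Xu, and Wen (2021) proved $O(\sqrt T)$ regret for two such approaches over an interval of Gaussian bandwidths. Their main tool is a *surrogate hypothesis space*, a single reproducing kernel Hilbert space (RKHS) that contains all the candidates. Their bounds require the bandwidths to be smaller than the distances between examples, together with conditions on the hypothesis values or on the unknown best kernel. This leaves three basic questions. Which continuous kernel spaces admit sublinear regret on every sequence? Is a surrogate necessary, or only convenient? What replaces the number of candidates in the regret?

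In this paper, we answer these questions for every set of metrics inside a fixed radial kernel. We first define the effective cardinality and the surrogate distortion of a kernel space, and formulate one algorithm for each. Then we compute the optimal surrogate and show that only the logarithm of its distortion enters the regret. Our main result is a lower bound that uses no structure of the kernel space and matches the first algorithm. Finally, we derive the necessity of surrogates, the universality of finite grids, and the minimax regret of selecting a full Mahalanobis metric.

## Notations and Preliminaries

A *radial profile* is a function
$$\psi(r)=\int_{(0,\infty)}e^{-sr^2/2}\,\pi(ds),$$
where $\pi$ is a probability measure. It decreases strictly from $1$ to $0$. The Gaussian, Laplace, Matérn and rational quadratic profiles all have this form. We fix $\psi$. The positive constants $c,C$, and those hidden in $\asymp$, depend on $\psi$ only.

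Let $\Omega$ be any nonempty set of nonzero positive semidefinite $d\times d$ matrices, and let $\|x\|_A=(x^\top Ax)^{1/2}$. The *kernel space* is
$$\mathcal K_\Omega=\{\kappa_A:A\in\Omega\},\qquad \kappa_A(x,x')=\psi(\|x-x'\|_A).$$
We denote the RKHS of $\kappa_A$ by $\mathcal H_A$. The competing hypotheses form the set $\mathcal F(\Omega,B)$, the union over $A\in\Omega$ of the balls of radius $B$ in $\mathcal H_A$. Each hypothesis is thus measured in the norm of its own kernel.

At round $t$, the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R$, receives $y_t\in\{-1,1\}$, and pays $\ell(\hat y_t,y_t)=\max\{0,1-y_t\hat y_t\}$. The *minimax regret* is
$$V_T(\Omega,B)=\inf_{\text{learners}}\ \sup_{(x_t,y_t)_{t\le T}}\ \sup_{f\in\mathcal F(\Omega,B)}\ \mathbb E\sum_{t=1}^T\big[\ell(\hat y_t,y_t)-\ell(f(x_t),y_t)\big].$$
Our lower bounds allow randomized learners, and our algorithms are deterministic.

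We write $\kappa\preceq\kappa'$ when $\kappa'-\kappa$ is a positive semidefinite kernel. We use three known facts.

- **(F1)** $\kappa\preceq a\kappa'$ holds if and only if $\mathcal H_\kappa\subseteq\mathcal H_{\kappa'}$ with $\|f\|_{\kappa'}\le\sqrt a\,\|f\|_\kappa$ (Aronszajn 1950).
- **(F2)** If $\kappa(x,x)\le1$ for all $x$, projected kernelized online gradient descent (KOGD) has regret at most $B\sqrt T$ against the ball of radius $B$ in $\mathcal H_\kappa$ (see Shalev-Shwartz 2011).
- **(F3)** For finitely many experts with prior $\alpha$ and losses in $[0,2]$, there is an online weighting whose total loss exceeds that of each expert $i$ by at most $2\sqrt{3T(3+\ln(1/\alpha_i))}$ (Orabona and Pál 2016).

## Online Kernel Selection Algorithms in Continuous Kernel Space

This section introduces two measures of the size of a kernel space and an algorithm for each.

### Effective Cardinality and Surrogate Distortion

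We compare matrices by
$$\rho(A,A')=\inf\{r\ge0: e^{-2r}A\preceq A'\preceq e^{2r}A\}\in[0,\infty],$$
which is half the metric of Thompson (1963). A set is *separated* if $\rho>2$ for every two distinct members. The **effective cardinality** $N(\Omega)$ is the supremum of the sizes of the finite separated subsets of $\Omega$.

For example, let $\lambda>1$ be the ratio of the largest bandwidth to the smallest. One common bandwidth gives $N=\lceil\frac12\ln\lambda\rceil$, and one bandwidth per coordinate gives $N=\lceil\frac12\ln\lambda\rceil^d$.

A *surrogate* for a family $\mathcal K$ is a bounded kernel $\hat\kappa$ such that $\kappa\preceq\hat\kappa$ for all $\kappa\in\mathcal K$. By (F1), its RKHS contains all the candidate spaces without increasing any norm. The **surrogate distortion** is
$$S(\mathcal K)=\inf_{\hat\kappa}\ \sup_x\hat\kappa(x,x),$$
and it is infinite if no surrogate exists.

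**Lemma 1.** *(a) If $A\preceq A'\preceq aA$, then $\kappa_A\preceq a^{d/2}\kappa_{A'}$.*

*(b) If $N(\Omega)<\infty$, there is a finite set $\Gamma(\Omega)$ of positive semidefinite matrices with*
$$\ln|\Gamma(\Omega)|\le\ln N(\Omega)+Cd^2\ln(2d)$$
*such that each $A\in\Omega$ has some $A'\in\Gamma(\Omega)$ with $\kappa_A\preceq\sqrt e\,\kappa_{A'}$.*

### Two Online Kernel Selection Algorithms

The first algorithm is the usual reduction to expert advice.

> **Algorithm 1: Selection over a Grid**
>
> **Require:** a finite grid $\Gamma$, a prior $\alpha$ on $\Gamma$, $B$ and $T$.
>
> 1. For each $A\in\Gamma$, run KOGD in the ball of radius $2B$ in $\mathcal H_A$.
> 2. At each round, clip these predictions to $[-1,1]$ and output their average under the weights of (F3).

The second algorithm applies to any family $\mathcal K$ of continuous real stationary kernels with $\kappa(x,x)=1$. By Bochner's theorem, $\kappa(x,x')=\int e^{i\omega^\top(x-x')}\mu_\kappa(d\omega)$ for a symmetric probability measure $\mu_\kappa$. Let $\nu$ be the least measure that dominates every $\mu_\kappa$:
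$$\nu(E)=\sup\sum_j\mu_{\kappa_j}(E_j),$$
where the supremum is over finite Borel partitions $(E_j)$ of $E$ and over $\kappa_j\in\mathcal K$.

> **Algorithm 2: Selection by Reweighting the Surrogate**
>
> **Require:** the measure $\nu$ with finite mass $S$, $B$ and $T$.
>
> Set $p=2+2\ln S$, $\eta=B\sqrt{e/((p-1)T)}$ and $\Theta_0=0$. Let $\|\cdot\|_p$ be the norm of $L^p(\nu/S)$. For $t=1,\dots,T$:
>
> 1. Select the kernel $\kappa_t$ with spectral measure $\big(|\Theta_{t-1}|/\|\Theta_{t-1}\|_p\big)^{p-2}\,\nu/S$. Take $\kappa_t=0$ if $\|\Theta_{t-1}\|_p=0$.
> 2. Predict $\hat y_t=\eta\sum_{s<t}g_s\kappa_t(x_s,x_t)$.
> 3. Set $g_t=y_t\mathbf 1\{y_t\hat y_t<1\}$ and $\Theta_t(\omega)=\Theta_{t-1}(\omega)+g_te^{i\omega^\top x_t}$.

As in the selection-post-training category of Zhang et al. (2021), one weight vector is carried through a sequence of kernels. The update is a spectral form of the $p$-norm algorithm (Grove, Littlestone, and Schuurmans 2001; Gentile 2003).

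## Regret Analyses

This section states the results and compares them with earlier work. All proofs are in the supplementary material below.

### Surrogate Hypothesis Space

**Theorem 1.** *For every family $\mathcal K$ of continuous real stationary kernels on $\mathbb R^d$ with $\kappa(x,x)=1$, we have $S(\mathcal K)=\nu(\mathbb R^d)$.*

**Remark 1.** The mass of $\nu$ is the Shtarkov (1987) integral of the spectral measures. The spectral criterion for inclusion between two stationary RKHSs is known (Zhang and Zhao 2013). Theorem 1 adds that nonstationary surrogates do no better.

By (F1) and (F2), KOGD in the best surrogate has regret at most $B\sqrt{TS}$. Selecting the kernel improves the dependence on $S$ exponentially.

**Theorem 2.** *Let $\mathcal K$ be as in Theorem 1, with $S=S(\mathcal K)<\infty$. On every sequence, for every $\kappa\in\mathcal K$ and every $f$ with $\|f\|_\kappa\le B$, the regret of Algorithm 2 against $f$ is at most*
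$$B\sqrt{e\,(1+2\ln S)\,T}.$$

### Minimax Regret of Online Kernel Selection

The following theorem is our main result.

**Theorem 3.** *Let $d,T\ge1$, let $\Omega$ be arbitrary, and let $N=N(\Omega)\in[1,\infty]$. If $B\ge d^4$, then*
$$V_T(\Omega,B)\asymp\min\Big\{T,\sqrt{T(B^2+\ln N)}\Big\}.\tag{1}$$
*For every $B\ge1$,*
$$c\min\Big\{T,\sqrt{T\big(B^2+\tfrac1d\ln N\big)}\Big\}\le V_T(\Omega,B)\le C\min\Big\{T,\sqrt{T\big(B^2+\ln N+d^2\ln(2d)\big)}\Big\}.\tag{2}$$

**Remark 2.** The substance of the theorem is in the lower bounds. A large packing does not force regret for a general class. For instance, the indicators of single points are infinitely many and well separated, yet they have regret $O(\sqrt T)$. The adversary needs inputs that divide the surviving candidates into two *large* groups, again and again. We show that every separated set of quadratic forms can be divided in this way to depth $c\ln N$, whatever its shape and dimension.

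The first consequence is that a surrogate hypothesis space is necessary, and that no rate lies between $\sqrt T$ and $T$.

**Corollary 1.** *For fixed $\Omega$ and $B\ge1$, the following are equivalent:*

1. *$V_T(\Omega,B)=o(T)$;*
2. *$V_T(\Omega,B)=O(\sqrt T)$;*
3. *$N(\Omega)<\infty$;*
4. *$\mathcal K_\Omega$ has a surrogate.*

*When they hold, $\ln S-4d\le\ln N\le Cd\,(1+\ln S)$, where $S=S(\mathcal K_\Omega)$.*

Since Theorem 3 holds for every subset of a kernel space, it also constrains algorithms that favor some kernels over others.

**Corollary 2.** *Let $B\ge d^4$. Suppose that some learner has, on every sequence of length $T$ and for every $A\in\Omega$, expected regret at most $R(A)$ against the ball of radius $B$ in $\mathcal H_A$. Then Algorithm 1, with a suitable finite grid and prior, has regret at most $C\,R(A)$ against that ball, for all $A\in\Omega$ simultaneously.*

Thus no way of moving continuously through the kernel space has worst-case guarantees that beat all weighted grids by more than a constant factor.

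**Corollary 3.** *Let $d\ge2$, $\lambda\ge500$ and $\Omega=\{A:I\preceq A\preceq\lambda^2I\}$. Then $\ln N(\Omega)\asymp d^2\ln\lambda$, and*
$$V_T(\Omega,1)\asymp\min\big\{T,\sqrt{Td\ln\lambda}\big\},$$
$$V_T(\Omega,B)\asymp\min\big\{T,\sqrt{T(B^2+d^2\ln\lambda)}\big\}\quad\text{for }B\ge d^4.$$

**Remark 3.** At unit norm, a metric with $d(d+1)/2$ parameters costs only $d\ln\lambda$. Hence the factor $1/d$ in (2) is sharp. In this example Theorem 2 gives $V_T\le CB\sqrt{Td\ln\lambda}$, so (1) fails when $B=o(\sqrt d)$. The smallest valid threshold therefore lies between orders $\sqrt d$ and $d^4$. We do not determine it, and we have not optimized the constants, which are very large in (1).

On a bounded domain, very wide kernels become indistinguishable. Adding the identity matrix accounts for this.

**Corollary 4.** *Let $\psi(r)=e^{-r^2/2}$, restrict the inputs to the Euclidean unit ball, and put $N^+=N(\{A+I:A\in\Omega\})$. For $B\ge1$, the minimax regret lies between*
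$$c\min\Big\{T,\sqrt{\tfrac Td\ln N^+}\Big\}\quad\text{and}\quad C\sqrt{T\big(B^2+\ln N^++d^2\ln(2d)\big)}.$$

### Comparisons with Existing Theoretical Results

| Approach | Candidates | Conditions | Regret |
|---|---|---|---|
| Expert advice | $K$ kernels | none | $O(\sqrt{T(B^2+\ln K)})$ |
| Chen et al. (2016), Nguyen et al. (2017) | continuous | – | no sublinear bound |
| Zhang et al. (2021) | Gaussian bandwidth interval | on examples and hypotheses | $O(\sqrt T)$ |
| Theorem 2 | any stationary family | none | $O(B\sqrt{T(1+\ln S)})$ |
| Theorem 3 | any set of metrics | $B\ge d^4$, or $d$ fixed | $\Theta(\min\{T,\sqrt{T(B^2+\ln N)}\})$ |

*Table 1: Regret guarantees for online kernel selection.*

Table 1 compares regret only. The algorithms of Zhang et al. (2021) are designed for polylogarithmic time per round, whereas the grid $\Gamma(\Omega)$ can have size exponential in $d^2$. Jun and Ohn (2026) aggregate Gaussian processes over a bandwidth grid and adapt to unknown smoothness, but they treat i.i.d. regression.

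Sequential complexities characterize the minimax regret of general classes (Rakhlin, Sridharan, and Tewari 2015). They are suprema over all trees of inputs. Theorem 3 evaluates the regret by a packing number of the parameter set alone.

Offline kernel selection behaves differently. Gaussian kernels with unrestricted variances are learnable from i.i.d. data (Ying and Zhou 2007), and full covariance matrices have bounds in terms of a pseudo-dimension of order $d^2$ (Srebro and Ben-David 2006; Ying and Campbell 2009). These unrestricted spaces have $N=\infty$, so their online regret is linear. Theorem 2 can be viewed as a continuous, online counterpart of the logarithmic bound for finitely many kernels of Cortes, Mohri, and Rostamizadeh (2010).

Our lower bounds use two existing ideas. Building a separating tree from a packing goes back to Mendelson and Vershynin (2003), who assume separation in $L^2$ of a given measure. Here no measure is given, and each pair of kernels may be distinguished at its own scale and direction. Turning a tree into a regret bound follows Ben-David, Pál, and Shalev-Shwartz (2009).

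## Conclusion

A continuous space of radial kernels behaves like a finite set of $N(\Omega)$ kernels. It is learnable online exactly when it has a surrogate hypothesis space. For $B\ge d^4$, its effective cardinality determines the minimax regret up to constants that depend only on the profile. Two problems remain open: the exact dependence on the dimension for intermediate norms, and the computation needed to attain the optimal regret.

## References

Aronszajn, N. 1950. Theory of reproducing kernels. *Transactions of the AMS* 68.

Ben-David, S.; Pál, D.; and Shalev-Shwartz, S. 2009. Agnostic online learning. In *COLT*.

Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Chen, B.; Liang, J.; Zheng, N.; and Príncipe, J. C. 2016. Kernel least mean square with adaptive kernel size. *Neurocomputing* 191.

Cortes, C.; Mohri, M.; and Rostamizadeh, A. 2010. Generalization bounds for learning kernels. In *ICML*.

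Foster, D. J.; Kale, S.; Mohri, M.; and Sridharan, K. 2017. Parameter-free online learning via model selection. In *NIPS*.

Gentile, C. 2003. The robustness of the $p$-norm algorithms. *Machine Learning* 53.

Grove, A. J.; Littlestone, N.; and Schuurmans, D. 2001. General convergence results for linear discriminant updates. *Machine Learning* 43.

Jun, J.; and Ohn, I. 2026. Adaptive Bayesian online learning via expert aggregation. arXiv:2607.20239.

Li, J.; and Liao, S. 2024. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916.

Mendelson, S.; and Vershynin, R. 2003. Entropy and the combinatorial dimension. *Inventiones Mathematicae* 152.

Nguyen, T. D.; Le, T.; Bui, H.; and Phung, D. Q. 2017. Large-scale online kernel learning with random feature reparameterization. In *IJCAI*.

Orabona, F.; and Pál, D. 2016. Coin betting and parameter-free online learning. In *NIPS*.

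Rakhlin, A.; Sridharan, K.; and Tewari, A. 2015. Online learning via sequential complexities. *JMLR* 16.

Shalev-Shwartz, S. 2011. Online learning and online convex optimization. *Foundations and Trends in Machine Learning* 4.

Shtarkov, Y. M. 1987. Universal sequential coding of single messages. *Problems of Information Transmission* 23.

Srebro, N.; and Ben-David, S. 2006. Learning bounds for support vector machines with learned kernels. In *COLT*.

Steinwart, I.; Hush, D.; and Scovel, C. 2006. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory* 52.

Thompson, A. C. 1963. On certain contraction mappings in a partially ordered vector space. *Proceedings of the AMS* 14.

Yang, T.; Mahdavi, M.; Jin, R.; Yi, J.; and Hoi, S. C. 2012. Online kernel selection: Algorithms and evaluations. In *AAAI*.

Ying, Y.; and Campbell, C. 2009. Generalization bounds for learning the kernel. In *COLT*.

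Ying, Y.; and Zhou, D.-X. 2007. Learnability of Gaussians with flexible variances. *JMLR* 8.

Zhang, H.; and Zhao, L. 2013. On the inclusion relation of reproducing kernel Hilbert spaces. *Analysis and Applications* 11.

Zhang, X.; Liao, S.; Xu, J.; and Wen, J.-R. 2021. Regret bounds for online kernel selection in continuous kernel space. In *AAAI*.

## Supplementary Material

### A. Proof of Lemma 1

(a) The matrices $A$ and $A'$ have the same range. On that range, $A^{-1}\succeq A'^{-1}$ and $\det A'\le a^d\det A$. Comparing densities gives $\mathcal N(0,sA)\le a^{d/2}\mathcal N(0,sA')$ as measures, for every $s>0$. Integrating over $\pi$ gives the same inequality between the spectral measures of $\kappa_A$ and $\kappa_{A'}$.

(b) Take a separated subset of size $N$. Each $A\in\Omega$ satisfies $e^{-4}A_0\preceq A\preceq e^4A_0$ for one of its members $A_0$. Work modulo the null space of $A_0$, in coordinates where $A_0=I$, and put $\epsilon=e^{-4}/(2d)$.

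The set $\{e^{-4}I\preceq A\preceq e^4I\}$ has an $\epsilon$-net in operator norm of size at most $(1+4e^8d)^{d^2}$. If $Z$ is a net point within $\epsilon$ of $A$, then $A'=Z+\epsilon I$ satisfies
$$A\preceq A'\preceq A+2\epsilon I\preceq(1+1/d)A.$$
Let $\Gamma(\Omega)$ consist of all these matrices $A'$, and apply (a). ∎

### B. Proof of Theorem 1

If $\nu$ is finite, the kernel with spectral measure $\nu$ is a surrogate. Hence $S\le\nu(\mathbb R^d)$.

Conversely, let $\hat\kappa$ be any surrogate. The discrete abelian group $\mathbb R^d$ has an invariant mean. Define $\bar\kappa(x,x')$ as the mean over $z$ of $\hat\kappa(x+z,x'+z)$. Then $\bar\kappa$ is stationary, it dominates each $\kappa\in\mathcal K$, and $\bar\kappa(0,0)\le\sup_x\hat\kappa(x,x)$.

Bochner's theorem for the discrete group represents $\bar\kappa$ by a unique Radon measure of mass $\bar\kappa(0,0)$ on the Bohr compactification of the frequency space. Applied to $\bar\kappa-\kappa$, it shows that this measure dominates the image of $\mu_\kappa$. Disjoint compact sets $E_j\subset\mathbb R^d$ have disjoint compact images, so $\sum_j\mu_{\kappa_j}(E_j)\le\bar\kappa(0,0)$. Inner regularity extends this to finite Borel partitions. ∎

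### C. Proof of Theorem 2

By Theorem 1, $\nu$ has mass $S$. Let $\Phi(\Theta)=\frac12\|\Theta\|_p^2$. We use the standard smoothness inequality
$$\Phi(\Theta+h)\le\Phi(\Theta)+D\Phi(\Theta)[h]+\tfrac{p-1}2\|h\|_p^2,$$
where $D\Phi(\Theta)[h]=\|\Theta\|_p^{2-p}\operatorname{Re}\int|\Theta|^{p-2}\overline\Theta h\,d\nu/S$ and $D\Phi(0)=0$. It holds for complex functions as well. Indeed, the second derivative of $|\Theta+uh|^p$ in $u\in\mathbb R$ is at most $p(p-1)|\Theta+uh|^{p-2}|h|^2$, and one then applies the concavity of $z^{2/p}$ and Hölder's inequality.

The prediction is $\hat y_t=\eta\,D\Phi(\Theta_{t-1})[e^{i\omega^\top x_t}]$. Summing the smoothness inequality over the rounds gives
$$\sum_tg_t\hat y_t\ge\tfrac\eta2\|\Theta_T\|_p^2-\tfrac\eta2(p-1)T.$$
For $\|f\|_\kappa\le B$, the reproducing property, Jensen's inequality and $\mu_\kappa\le\nu$ give
$$\sum_tg_tf(x_t)\le B\|\Theta_T\|_{L^2(\mu_\kappa)}\le B\|\Theta_T\|_{L^p(\mu_\kappa)}\le BS^{1/p}\|\Theta_T\|_p\le B\sqrt e\,\|\Theta_T\|_p.$$
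Since $-g_t$ is a subgradient of the loss at $\hat y_t$, the regret is at most
$$\sum_tg_t\big(f(x_t)-\hat y_t\big)\le\frac{eB^2}{2\eta}+\frac\eta2(p-1)T=B\sqrt{e(p-1)T}.\qquad∎$$

### D. Proof of Theorem 3

#### D.1 Upper bounds

Predicting $0$ gives regret at most $T$. Clipping does not increase the hinge loss, and the loss is convex. So if $A'\in\Gamma$ and $\kappa_A\preceq\sqrt e\,\kappa_{A'}$, facts (F1)–(F3) bound the regret of Algorithm 1 against the ball of radius $B$ in $\mathcal H_A$ by
$$2B\sqrt T+2\sqrt{3T\big(3+\ln(1/\alpha_{A'})\big)}.\tag{3}$$
The uniform prior on $\Gamma(\Omega)$ gives the upper bound in (2). When $B\ge d^4$ we have $d^2\ln(2d)\le B^2$, which gives the upper bound in (1).

#### D.2 Splits and rank

Let $(f_a)_{a\in\Lambda}$ be a finite family of real functions on some set, and fix a margin $\gamma>0$. Nonempty sets $U_-,U_+\subseteq\Lambda$ form a *split* if there is a point $z$ such that
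$$|f_a(z)|\le1\ \text{ for all }a\in U_-\cup U_+,\qquad \min_{a\in U_+}f_a(z)-\max_{a\in U_-}f_a(z)\ge\gamma.$$
The *rank* $r(U)$ of a nonempty set $U$ is the maximum of $1+\min\{r(U_-),r(U_+)\}$ over the splits contained in $U$. It is $0$ if there are none. Rank is monotone under inclusion, and every split inside $U$ has a side of rank at most $r(U)-1$.

**Lemma 2.** *If every $f_a$ lies in $\mathcal F(\Omega,B)$, then $V_T(\Omega,B)\ge\frac\gamma4\sqrt{T\min\{T,r(\Lambda)\}}$.*

*Proof.* Let $m=\min\{T,r(\Lambda)\}$, and assume $m\ge1$. Cut the rounds into $m$ blocks, each of length at least $T/(2m)$. Start with $U=\Lambda$.

In block $i$, take a split that attains $r(U)$. Let $z_i$ be its point and $a_i$ the midpoint of its gap. Present $z_i$ throughout the block with independent uniform labels, and let $Y_i$ be their sum. Replace $U$ by $U_+$ if $Y_i\ge0$, and by $U_-$ otherwise. The rank drops by at most one, so all $m$ blocks can be played.

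Every learner has expected loss at least $T$. A function $f$ that survives all the blocks has $|f(z_i)|\le1$ for every $i$, so its loss is
$$T-\sum_if(z_i)Y_i\le T-\sum_i\big(a_iY_i+\tfrac\gamma2|Y_i|\big).$$
Finally, $\mathbb E[a_iY_i]=0$, and Khintchine's inequality gives $\mathbb E|Y_i|\ge\sqrt{T/(4m)}$. ∎

It suffices to obtain the terms $B^2$, $\frac1d\ln N$ and $\ln N$ separately.

For the first term, fix $A\in\Omega$ and take $n=\lfloor B^2\rfloor$ points so far apart that their kernel matrix is at least $I/2$. Every pattern in $\{\pm\frac12\}^n$ is then interpolated with squared norm at most $n/2$. These interpolants have rank at least $n$ at margin $1$. Hence $V_T\ge c\min\{T,B\sqrt T\}$.

For the other two terms, fix a finite separated set $\Lambda\subseteq\Omega$ with $|\Lambda|\ge2$. We prove the bounds with $|\Lambda|$ in place of $N$. Taking the supremum over $\Lambda$ then also covers $N=\infty$.

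Call $x$ *generic* if $\|x\|_A>0$ for all $A\in\Lambda$, and write $u_A(x)=\ln\|x\|_A$. Generic vectors are dense. By separation, there is a finite set $X$ of generic vectors such that
$$\text{any distinct }A,A'\in\Lambda\text{ satisfy }|u_A(x)-u_{A'}(x)|>2\text{ for some }x\in X.\tag{4}$$
Rescaling the elements of $X$ individually preserves (4).

#### D.3 The lower bound in (2)

Use the functions $f_A=\kappa_A(\cdot,0)$, which have norm $1$, with margin $\psi(1)-\psi(2)$. We claim that every $U\subseteq\Lambda$ of size $n\ge2$ contains a split whose sides both have at least $k=\lceil n/(4\cdot11^d)\rceil$ members. Induction on $n$ then gives
$$r(\Lambda)\ge\frac{\ln|\Lambda|}{\ln(4\cdot11^d)}\ge\frac{\ln|\Lambda|}{4d},$$
and Lemma 2 completes the proof of (2).

To prove the claim, rescale each $x\in X$ so that the $k$-th smallest value of $\|x\|_A$ over $A\in U$ equals $1$. If, for some $x$, at least $k$ members have $\|x\|_A\ge2$, then $\{\|x\|_A\le1\}$ and $\{\|x\|_A\ge2\}$ form the required split. Suppose this never happens. Then for each $x\in X$, at most $2(k-1)$ members have $\|x\|_A\notin[1,2]$.

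Give $\operatorname{span}X$ the norm whose unit ball is $\operatorname{conv}(\pm X)$. By the volume bound, $X$ has a $\frac15$-net $Z\subseteq X$ of size at most $11^d$ in this norm. Since $2(k-1)11^d<n/2$, at least two members $A\in U$ satisfy $\|z\|_A\in[1,2]$ for all $z\in Z$.

For such an $A$, let $M=\max_{x\in X}\|x\|_A$. Each $x\in X$ has some $z\in Z$ with $\|x-z\|_A\le M/5$. Thus $M\le2+M/5$, and $\|x\|_A\in[\frac12,\frac52]$ for all $x\in X$. Two such members contradict (4), because $5<e^2$. ∎

#### D.4 The lower bound in (1)

The net above costs a factor $d$. To remove it, we add hypotheses that can detect very small differences between norms. We then show that a subfamily that is hard to split must contain a large group of nearly identical norms, which contradicts separation.

**Step 0: Probes and a critical subfamily.** Put
$$b=3\cdot2^{90},\quad w_j=2^{-90j-2},\quad\gamma=\frac1{4b},\quad\theta=(2b)^{-2},\quad J=\max\Big\{7,\Big\lceil\frac{\log_2d}{30}\Big\rceil\Big\}.$$
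Thus $w_0=\frac14$ and $w_{j+1}=3w_j/b$. Define the probes
$$\varphi_j(r)=\frac{(r^2-1)e^{-r^2/2}}{2w_j}\quad(0\le j<J),\qquad\varphi_J(r)=e^{-r^2/2}.$$
Until Step 5, splits and ranks refer to the functions $F_A(j,x)=\varphi_j(\|x\|_A)$ on $\{0,\dots,J\}\times\mathbb R^d$, at margin $\gamma$.

For generic $x$, two nonempty subsets of $\Lambda$ form a split in each of the following cases.

- **(S1)** Their values $u_A(x)$ lie in $(-\infty,a]$ and in $[a+\frac14,\infty)$, respectively.
- **(S2)** For some $j<J$, all their values lie in $[a,a+w_j]$, and the values of one set exceed those of the other by at least $w_j/b$.

For (S1), use the point $(J,e^{-a}x)$. The gap is at least $e^{-1/2}-e^{-\sqrt e/2}>\gamma$.

For (S2), use the point $(j,e^{-a}x)$. The function $u\mapsto(e^{2u}-1)\exp(-e^{2u}/2)$ vanishes at $0$. Its derivative is $v(3-v)e^{-v/2}$ with $v=e^{2u}$, which lies in $[\frac12,2]$ for $u\in[0,\frac14]$. So the probe values lie in $[0,1]$, and the gap is at least $1/(4b)$.

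Choose a nonempty set $\mathcal C\subseteq\Lambda$ that maximizes $|\mathcal C|\,\theta^{r(\mathcal C)}$. Let $P$ be the uniform probability measure on $\mathcal C$. Then
$$P(U)\le\theta^{\,r(\mathcal C)-r(U)}\quad\text{for all nonempty }U\subseteq\mathcal C.\tag{5}$$
We will prove that $|\mathcal C|=1$. By maximality, this gives $|\Lambda|\theta^{r(\Lambda)}\le1$, that is,
$$r(\Lambda)\ge\frac{\ln|\Lambda|}{\ln(1/\theta)}.\tag{6}$$

**Step 1: Concentration at one vector.** *Let $7\le j\le J$, let $E\subseteq\mathcal C$ have $P(E)\ge2^{-j}$, and let $x$ be generic. Then some subset of $E$ of mass at least $2^{-4j}/9$ has all its values $u_A(x)$ in an interval of length $w_j$.*

We shrink a set $U$, starting from $E$, in two phases.

In the first phase, let $k=\lceil|U|/3\rceil$, and let $a\le a'$ be the $k$-th smallest and $k$-th largest values on $U$.

- If $a'-a>\frac14$, the members with values at most $a$ and those with values at least $a'$ form a split by (S1). Move to a side whose rank is below $r(U)$, and repeat.
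- Otherwise, keep the members with values in $[a,a']$, and end the phase. They make up at least a third of $U$.

The first phase ends because the rank is finite. The values now lie in an interval of length $w_0$.

In the second phase, for $i=0,\dots,j-1$, partition the current interval of length $w_i$ into $b$ equal cells.

- If three consecutive cells hold at least half of $U$, keep the members in those cells.
- Otherwise, call a cell heavy if it holds at least a fraction $1/(2b)$ of $U$. The heavy cells together hold more than half of $U$, so two of them are not adjacent. These two form a split by (S2). Move to a side whose rank is below $r(U)$.

In both cases the remaining values lie in an interval of length $w_{i+1}$.

Let $q$ be the final mass and $n$ the number of splits used in the two phases. Each split keeps at least a fraction $1/(2b)$, so
$$q\ge2^{-j}\cdot\tfrac13\cdot2^{-j}\cdot(2b)^{-n}.$$
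Each split also lowers the rank, so (5) gives $q\le(2b)^{-2n}$. Combining the two bounds gives $q\ge\frac13 2^{-2j}\sqrt q$, and hence $q\ge2^{-4j}/9$.

**Step 2: Concentration of Gram matrices.** *Let $j$ and $E$ be as in Step 1, and put $\delta=2^{-9j}$. Given generic vectors $x_1,\dots,x_n$, let $G_A=(x_i^\top Ax_l)_{i,l\le n}$. There are $A_0\in E$ and $W\subseteq E$ with $P(W)\ge\delta/2$ such that*
$$\|G_A-G_{A_0}\|_{\mathrm{op}}\le768\,w_j\,\delta^{-3}\operatorname{tr}G_{A_0}\quad\text{for all }A\in W.\tag{7}$$

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and put $x=\sum_i\xi_ix_i$. This vector is generic almost surely. Call $A$ and $A'$ *close* if $|u_A(x)-u_{A'}(x)|\le w_j$.

By Step 1, for almost every $\xi$, the close pairs in $E\times E$ have mass at least $2^{-8j}/81\ge\delta$. By averaging, some $A_0\in E$ satisfies
$$\sum_{A\in E}P(A)\Pr\nolimits_\xi[A\text{ is close to }A_0]\ge\delta.$$
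Let $W$ consist of those $A\in E$ for which this probability is at least $\delta/2$. Then $P(W)\ge\delta/2$.

Fix $A\in W$ and put $\Delta=G_A-G_{A_0}$. We may assume $\Delta\ne0$. Closeness implies
$$|\xi^\top\Delta\xi|\le(e^{2w_j}-1)\,\xi^\top G_{A_0}\xi\le3w_j\,\xi^\top G_{A_0}\xi.$$
By Markov's inequality, $\xi^\top G_{A_0}\xi\le4\operatorname{tr}G_{A_0}/\delta$ except with probability $\delta/4$. Therefore
$$\Pr\big[|\xi^\top\Delta\xi|\le t\big]\ge\delta/4,\qquad t=12\,w_j\operatorname{tr}G_{A_0}/\delta.$$

For the opposite bound, diagonalize $\Delta$ and condition on all coordinates except one whose eigenvalue has the largest modulus. The event confines the square of that coordinate to an interval of length $2t/\|\Delta\|_{\mathrm{op}}$. It therefore confines the coordinate to a set of length at most $2\sqrt{2t/\|\Delta\|_{\mathrm{op}}}$, which has Gaussian probability at most $2\sqrt{t/\|\Delta\|_{\mathrm{op}}}$. Hence $\|\Delta\|_{\mathrm{op}}\le64t/\delta^2$, which is (7).

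**Step 3: A substitute for the union bound.** Write $D(x,\tau)=\{A\in\mathcal C:|u_A(x)|>\tau\}$.

*Let $7\le j\le J$, $\epsilon=2^{-j}$, $0<\tau\le\frac12$ and $U\subseteq\mathcal C$. Let $Y$ be a finite set of generic vectors whose span has dimension $n\le2^{30j}$. If $P(U\cap D(x,\tau))\le2^{-10j}$ for every $x\in Y$, then*
$$P\Big(U\cap\bigcup_{x\in Y}D(x,\tau+\epsilon)\Big)\le\epsilon.$$

Let $E$ be the set on the left, and suppose $P(E)>\epsilon$. Choose a basis $x_1,\dots,x_n\in Y$ of the span with maximal volume. By Cramer's rule, every $x\in Y$ has coefficients of modulus at most $1$ in this basis.

Apply Step 2 to $E$ and this basis, and let $M=\max_{x\in Y}\|x\|_{A_0}^2$. Then $\operatorname{tr}G_{A_0}\le nM$. For all $A\in W$ and $x\in Y$, (7) gives
$$\big|\|x\|_A^2-\|x\|_{A_0}^2\big|\le768\,w_j\delta^{-3}n^2M\le192\cdot2^{-3j}M\le\frac{\epsilon M}{30}.$$
There are two cases.

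- Suppose $M>e^{2(\tau+\epsilon)}$. Take $x\in Y$ attaining $M$. Every $A\in W$ has $\|x\|_A^2\ge(1-\epsilon/30)M>e^{2\tau}$.
- Suppose $M\le e^{2(\tau+\epsilon)}$, so that $M\le e^2$. Since $A_0\in E$, some $x\in Y$ has $\|x\|_{A_0}^2<e^{-2(\tau+\epsilon)}$. Every $A\in W$ then has
$$\|x\|_A^2<e^{-2(\tau+\epsilon)}+\frac{e^2\epsilon}{30}\le e^{-2\tau},$$
because $e^{-2\tau}-e^{-2(\tau+\epsilon)}\ge2e^{-2}\epsilon\ge e^2\epsilon/30$.

In both cases $W\subseteq U\cap D(x,\tau)$ for a single $x\in Y$. This gives $2^{-9j-1}\le2^{-10j}$, a contradiction.

**Step 4: The critical subfamily has one member.** Rescale each $x\in X$ so that $0$ is a median of $u_A(x)$ under $P$.

If $\{u_A(x)>\frac14\}$ is nonempty, it forms a split with $\{u_A(x)\le0\}$ by (S1). By (5), one side has mass at most $\theta$. The second set has mass at least $\frac12$, so the first has mass at most $\theta$. The lower tail is handled in the same way. Thus $P(D(x,\frac14))\le2\theta\le2^{-70}$.

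Let $\tau_7=\frac14$ and $\tau_{j+1}=\tau_j+2^{-j}$, so that every $\tau_j<\frac12$. We construct sets $\mathcal C=U_7\supseteq\dots\supseteq U_J$ such that
$$P\big(U_j\cap D(x,\tau_j)\big)\le2^{-10j}\quad\text{for all }x\in X.\tag{8}$$
We have just proved (8) for $j=7$.

Suppose $U_j$ is given and $j<J$. As long as some $D(x,\tau_{j+1})$ with $x\in X$ meets the remaining set in mass greater than $2^{-10(j+1)}$, delete that intersection. Let $U_{j+1}$ be what remains. It satisfies (8) by construction. Fewer than $2^{10(j+1)}\le2^{30j}$ vectors were used. Step 3, applied to $U_j$ and these vectors, gives $P(U_j\setminus U_{j+1})\le2^{-j}$.

At $j=J$, Step 3 applies to $U_J$ and the whole of $X$, since $d\le2^{30J}$. Hence the members that satisfy $|u_A(x)|\le\frac12$ for all $x\in X$ have mass at least
$$1-\sum_{j\ge7}2^{-j}=\frac{63}{64}.$$
By (4), there is at most one such member. Therefore $|\mathcal C|=1$, and (6) follows.

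**Step 5: Realizing all probes by one hypothesis.** Let $\kappa^G_A(x,x')=e^{-\|x-x'\|_A^2/2}$. The functions $x^\beta e^{-\|x\|^2/2}/\sqrt{\beta!}$, over multi-indices $\beta$, are orthonormal in the RKHS of $\kappa_I^G$ (Steinwart, Hush, and Scovel 2006). So $(\|x\|^2-1)e^{-\|x\|^2/2}$ has norm $\sqrt{2d+1}$. Composition with $A^{1/2}$ maps this space contractively into the RKHS of $\kappa_A^G$, where translations are isometries.

Fix a generic vector $v$, and for $L>0$ define
$$h_A(z)=\frac12\sum_{j=0}^J\varphi_j\big(\|z-jLv\|_A\big).$$
Since $J-1\le\max\{6,\frac1{30}\log_2d\}$, we have $1/w_{J-1}\le Cd^3$. The norm of $h_A$ for $\kappa_A^G$ is therefore at most $1+\sqrt{2d+1}/w_{J-1}\le Cd^{7/2}$.

For fixed $j$ and $x$, we have $h_A(jLv+x)\to\frac12F_A(j,x)$ as $L\to\infty$. The rank in (6) is certified by finitely many points $(j,x)$. Choose $L$ so that the error is at most $\gamma/8$ at all of these points, for all $A\in\Lambda$. Then the family $(h_A)$ satisfies (6) at margin $\gamma/4$.

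It remains to pass to the profile $\psi$. Fix an interval $[a,2a]$ of positive $\pi$-mass $m$. Since $(1+1/d)^d\ge2$, some interval $[s_0,(1+1/d)s_0]$ has mass at least $m/d$. For $s$ in that interval, Lemma 1(a) gives $\kappa^G_{s_0A}\preceq\sqrt e\,\kappa^G_{sA}$. Integrating over $s$ yields
$$\kappa^G_{s_0A}\preceq\frac{\sqrt e\,d}{m}\,\kappa_A.$$
By (F1), the function $z\mapsto h_A(\sqrt{s_0}\,z)$ has norm at most $Cd^4$ in $\mathcal H_A$.

Multiplying by a constant $c_1\le1$ that depends only on $\psi$ brings this norm to at most $d^4\le B$. The resulting family lies in $\mathcal F(\Omega,B)$ and satisfies (6) at margin $c_1\gamma/4$. Lemma 2 gives
$$V_T(\Omega,B)\ge c\min\big\{T,\sqrt{T\ln|\Lambda|}\big\}.$$
Together with D.1 and D.2, this proves (1). ∎

### E. Proofs of the Corollaries

**Corollary 1.** Theorem 2 gives $4\Rightarrow2$, and $2\Rightarrow1$ is immediate. The lower bound in (2) gives $1\Rightarrow3$.

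For $3\Rightarrow4$, take a separated subset of size $N$. Each $A\in\Omega$ satisfies $A\preceq e^4A_0\preceq e^8A$ for one of its members $A_0$. By Lemma 1(a), $e^{4d}\sum_{A_0}\kappa_{e^4A_0}$ is a surrogate, so $S\le e^{4d}N$.

The bound $\ln N\le Cd(1+\ln S)$ follows by comparing Theorem 2 with the lower bound in (2), at $B=1$ and large $T$. ∎

**Corollary 2.** Let $c$ be the constant of the lower bound in (1). Applying (1) to $\{A\}$ gives $R(A)\ge c\sqrt T$.

For each integer $j\ge1$ with $2^j<\sqrt T$, let $\Omega_j=\{A\in\Omega:R(A)\le c2^j\sqrt T\}$. If $\Omega_j$ is nonempty, then $V_T(\Omega_j,B)\le c2^j\sqrt T<cT$, and (1) forces
$$B^2+\ln N(\Omega_j)\le4^j.$$
Spread prior mass $2^{-j}$ uniformly over $\Gamma(\Omega_j)$ for each nonempty $\Omega_j$, and give the remaining mass to any one matrix.

If $j$ is the least index with $A\in\Omega_j$, then $R(A)\ge c2^{j-1}\sqrt T$, while (3) is at most $C2^j\sqrt T$. If $A$ lies in no $\Omega_j$, then $R(A)\ge cT/2$, while the regret of Algorithm 1 never exceeds $2T$. ∎

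**Corollary 3.** Two members of $\Omega$ within operator distance $1$ of each other satisfy $A\preceq2A'$ and $A'\preceq2A$, so they are not separated. The volume bound gives $N\le(1+2\lambda^2)^{d^2}$.

For the reverse bound, let $n=\lfloor d/2\rfloor$, and let $x',x''$ be the first two blocks of $n$ coordinates of $x$. For an $n\times n$ matrix $Q$ with $\|Q\|_{\mathrm{op}}\le1$, define $A_Q\in\Omega$ by
$$\|x\|_{A_Q}^2=\|x\|^2+\frac{\lambda^2}4\|x'-Qx''\|^2.$$
Suppose $\|Q-Q'\|_{\mathrm{op}}>22/\lambda$. Take a unit vector $x''$ that attains this norm, put $x'=Qx''$, and set any remaining coordinate to zero. Then $\|x\|_{A_Q}\le\sqrt2$ and $\|x\|_{A_{Q'}}>11>e^2\sqrt2$, so $\rho(A_Q,A_{Q'})>2$. The volume bound gives $N\ge(\lambda/22)^{n^2}\ge\lambda^{n^2/2}$. Hence $\ln N\asymp d^2\ln\lambda$.

Theorem 3 now gives every claim except the upper bound at $B=1$. Lemma 1(a) with $A'=\lambda^2I$ gives $S\le\lambda^d$, and Theorem 2 supplies that bound. ∎

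**Corollary 4.** Let $\chi(x)=e^{\|x\|^2/2}$, which is at most $\sqrt e$ on the unit ball. Since $e^{x^\top x'}-1$ is a positive semidefinite kernel,
$$\kappa_A(x,x')\preceq\kappa_A(x,x')\,e^{x^\top x'}=\chi(x)\,\kappa_{A+I}(x,x')\,\chi(x').$$
Run Algorithm 1 with the kernels $\chi(x)\kappa_{A'}(x,x')\chi(x')$, for $A'\in\Gamma(\{A+I:A\in\Omega\})$. Their diagonals are at most $e$, so (3) changes only by a constant factor. This proves the upper bound.

For the lower bound, apply the argument of D.3 to the matrices $A+I$. Every split found there occurs at a point $x$ with $\|x\|_{A+I}\le1$ on one side and $\|x\|_{A+I}\ge2$ on the other. Such a point lies in the unit ball. Moreover, $\|x\|_A^2\le1$ on the first side and $\|x\|_A^2\ge3$ on the second. The same sets therefore form a split for the functions $\kappa_A(\cdot,0)$ at margin $e^{-1/2}-e^{-3/2}$, and Lemma 2 applies. ∎
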